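# The Lagrangian Bound for Mixed Logit Assortment Optimization Is Asymptotically Exact for Small Products and Independent Revenues with Nondecreasing Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study upper bounds on the optimal expected revenue in assortment problems under a mixture of multinomial logit models. Feldman and Topaloglu (2015) build such a bound from penalty parameters and a grid, and prove that an exponential grid with ratio $1+\rho$ is within a factor of $1+\rho$ of every other grid. We compare their bound with the optimum itself. The number of customer types and the preference weights are arbitrary. Once these are fixed, the product revenues are drawn independently from nondecreasing densities on a common interval, scaled to $[0,1]$. Uniform revenues are an example. Let $\bar v$ be the largest preference weight, and let $\sigma$ be the largest share of one product in the total weight of a customer type. We show that the mean of the bound is at most $(1+\rho)(1+O(\min\{\bar v,\sqrt\sigma\}))$ times the mean of the optimum as this minimum tends to zero. A threshold assortment and a grid-free bound, both obtained from one convex program, achieve the guarantee without the factor $1+\rho$. Among the densities $\beta(1-r)^{\beta-1}$, the uniform density is the boundary. Our guarantee covers $\beta\le1$, whereas for rational $\beta>1$ no polynomial-time upper bound is asymptotically exact unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

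---

A firm that selects an assortment has to anticipate how customers substitute among the products on offer. Mixtures of multinomial logit models are a standard description of this behavior, since they can approximate any random utility model (McFadden and Train 2000). The resulting assortment problem is hard, so large instances are usually solved by heuristics. Upper bounds on the optimal expected revenue are then needed to judge the solutions.

Feldman and Topaloglu (2015) obtain an upper bound by giving each customer type its own assortment and charging penalties for disagreement. They approximate the problem of each type on a grid of no purchase probabilities. Their guarantee is that no grid improves on the exponential grid with ratio $1+\rho$ by more than a factor of $1+\rho$. This controls the error of the grid. It leaves open the duality gap and the error from relaxing integrality, and the authors remark that tightness guarantees are difficult to obtain. Yet with $\rho=0.1\%$, their experiments show an average gap of 0.11%. Later work has produced tighter bounds, but to our knowledge it has not explained why the duality gap is small. No explanation can cover all instances, because the problem is hard to approximate (Désir et al. 2022).

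In this paper, we show that a condition on the revenues alone closes the gap when products are small. We require the revenues to be independent and to have nondecreasing densities on $[0,1]$. After scaling, this is true in the experiments just mentioned. The preference weights can be chosen adversarially before the revenues are drawn. Writing $\bar Z_\rho$ for the bound, $Z^*$ for the optimum and $\bar v$ for the largest preference weight, we prove

$$\mathbb E[\bar Z_\rho]\le(1+\rho)(1+8\bar v)(1+\bar v)\,\mathbb E[Z^*].$$

A second estimate allows large weights, as long as each type spreads its weight over many products. Neither estimate involves the number of types, the similarity between types or the smallest no purchase probability.

The argument has three steps. First, for a particular family of penalty parameters, we bound the problem of each type by a maximization over one scalar. Second, we replace each product by a continuum of copies whose revenues follow its revenue distribution. Under our condition this fluid problem is concave, and its optimality conditions identify penalty parameters in our family. Third, we control the difference between the realized and fluid problems. This step treats one type and one scalar at a time, which is why the number of types does not enter.

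Our contributions are as follows. 1) For independent revenues with nondecreasing densities, we bound the distance from the bound of Feldman and Topaloglu to the optimum, in expectation and, for small weights, with high probability. 2) We give a grid-free bound that is valid for every instance and is evaluated with a single sort. Under the same assumption, it certifies that a threshold assortment is nearly optimal when products are small. 3) We show that the relative gap on their test problems with $n$ products is at most $\rho+O(\log n/n)$. 4) We prove that the problem is hard to approximate for the densities $\beta(1-r)^{\beta-1}$ with rational $\beta>1$, however small the products are.

Section 1 reviews the literature and Section 2 states the main result. Section 3 develops the grid-free bound, Section 4 chooses its penalty parameters and Section 5 proves tightness. Section 6 applies the result to the test problems, and Section 7 treats decreasing densities. Section 8 concludes.

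## 1 Literature Review

With one customer type, offering a set of products with the largest revenues is optimal (Talluri and van Ryzin 2004). With several types, the problem is NP-hard (Bront et al. 2009, Rusmevichientong et al. 2014). Désir et al. (2022) give approximation schemes for a fixed number of types and strong inapproximability results in general. Berbeglia and Joret (2020) show that revenue-ordered assortments lose a factor of at most $1+\ln(r_{\max}/r_{\min})$. Gallego and Berbeglia (2022) derive bounds from auxiliary logit models.

The closest work follows Feldman and Topaloglu (2015). Kunnumkal (2015) compares the available tractable bounds and constructs one that is the tightest among them. Kunnumkal and Martínez-de-Albéniz (2019) give an efficiently computable relaxation with performance guarantees for the single-type problem with product costs, and extend the relaxation to several types. Leitner et al. (2021) use the grid bound in an exact method for that single-type problem. Şen et al. (2018) and He et al. (2023) strengthen the relaxations of integer programming formulations. As far as we know, none of these papers shows that the duality gap across types vanishes as products become small. Our guarantee carries over to every bound that is at least as tight as $\bar Z_\rho$.

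We borrow several ideas. The study of relaxation gaps for random data goes back to work on knapsack problems, such as Lueker (1982) and Dyer and Frieze (1989). Peeters et al. (2018) consider a continuum of products under a single logit model. The square root form of our bound in Section 3 is an instance of the quadratic transform in fractional programming (Shen and Yu 2018). Symmetrization with a quadratic offset, which we use in Section 5, appears in Liang et al. (2015).

## 2 Problem Formulation and Main Result

Let $N$ be the set of products, with $n=|N|$, and let $G$ be the set of customer types. Type $g$ arrives with probability $\alpha^g>0$. It has preference weight $v_j^g\ge0$ for product $j$ and weight one for not purchasing. We discard any product or type whose weights are all zero. We scale the revenues $r_j$ to lie in $[0,1]$ and call $s_j=1-r_j$ the *shortfall* of product $j$. For $x\in[0,1]^n$, define

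$$D^g(x)=1+\sum_j v_j^gx_j,\qquad M^g(x)=1+\sum_j v_j^gs_jx_j,\qquad R^g(x)=\frac{\sum_j r_jv_j^gx_j}{D^g(x)}=1-\frac{M^g(x)}{D^g(x)}.$$

An assortment $x\in\{0,1\}^n$ earns $Z(x)=\sum_g\alpha^gR^g(x)$, and $Z^*$ is the largest such value.

The admissible penalty parameters are $\Lambda=\{\lambda:\sum_g\alpha^g\lambda_j^g=0\ \ \forall j\in N\}$. For $\lambda\in\Lambda$, let

$$L(\lambda)=\sum_g\alpha^g\max_{x\in[0,1]^n}\{R^g(x)-\lambda^g\cdot x\}.$$

Using an optimal assortment in each maximum gives $Z^*\le L(\lambda)$. For $\rho>0$, let $K$ be the smallest integer with $(1+\rho)^K\ge1+\max_gV^g$, where $V^g=\sum_jv_j^g$. The bound of Feldman and Topaloglu with the exponential grid is

$$\bar Z_\rho=\min_{\lambda\in\Lambda}\sum_g\alpha^g\max_{1\le k\le K}\ \max_{x\in[0,1]^n}\Big\{\sum_j\big((1+\rho)^{1-k}r_jv_j^g-\lambda_j^g\big)x_j:\ D^g(x)\le(1+\rho)^k\Big\}.\tag{1}$$

They prove that $Z^*\le\bar Z_\rho$ for every instance.

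**Assumption A.** *The arrival probabilities and preference weights are fixed. The revenues are independent, and each $r_j$ has a nondecreasing density on $[0,1]$.*

The densities may differ across products, may be chosen with knowledge of the weights, and may be unbounded. For example, $r_j$ can be uniform on $[\ell_j,1]$ for any $\ell_j\in[0,1)$. The firm observes the revenues before choosing its assortment, and $\mathbb E$ denotes expectation over the revenues.

We measure the size of the products by

$$\bar v^g=\max_jv_j^g,\qquad \bar v=\max_g\bar v^g,\qquad \sigma=\max_g\frac{\bar v^g}{V^g},$$

and we set

$$\gamma=\min\Big\{(1+8\bar v)(1+\bar v),\ \ (1+6\sqrt\sigma)\,\frac{1+\sqrt\sigma}{1-\sqrt\sigma}\Big\},$$

where the second term is infinite if $\sigma=1$.

**Theorem 1** *Under Assumption A, there are a nonrandom $\lambda^*\in\Lambda$ and an assortment $X$, which offers each product exactly when its revenue reaches a nonrandom threshold for that product, such that $\mathbb E[L(\lambda^*)]\le\gamma\,\mathbb E[Z(X)]$. For every $\rho>0$,*

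$$\mathbb E[Z^*]\le\mathbb E[\bar Z_\rho]\le(1+\rho)\,\gamma\,\mathbb E[Z^*].\tag{2}$$

*The same penalty parameters satisfy*

$$\mathbb E[L(\lambda^*)]-\mathbb E[Z^*]\le5\sum_g\alpha^g\min\{\bar v^g,1\}.\tag{3}$$

Computing $\bar Z_\rho$ requires no knowledge of the densities, so (2) applies to the original method as it stands. The next three sections prove the theorem.

## 3 Upper Bound without Grid Points

The results of this section hold for every revenue vector in $[0,1]^n$. We begin by removing the grid, using the rescaling of penalties with which Feldman and Topaloglu compare grids.

**Lemma 2** *For every $\lambda\in\Lambda$, we have $\bar Z_\rho\le(1+\rho)L(\lambda)$.*

*Proof.* Use the penalties $(1+\rho)\lambda\in\Lambda$ in (1). If $D^g(x)\le(1+\rho)^k$, then $(1+\rho)^{-k}\sum_jr_jv_j^gx_j\le R^g(x)$. The innermost objective is therefore at most $(1+\rho)(R^g(x)-\lambda^g\cdot x)$. $\square$

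We use penalties that are determined by two positive numbers $\mu^g$ and $\delta^g$ for each type. These numbers act as reference values for $M^g(x)$ and $D^g(x)$. Define $t_j>0$ and $\lambda_j^g$ by

$$t_j\sum_g\frac{\alpha^gv_j^g}{\delta^g}=\sum_g\frac{\alpha^gv_j^g\mu^g}{(\delta^g)^2},\qquad\lambda_j^g=\frac{v_j^g}{\delta^g}\Big(\frac{\mu^g}{\delta^g}-t_j\Big).\tag{4}$$

Thus $t_j$ is a weighted average of the ratios $\mu^g/\delta^g$, chosen so that $\lambda\in\Lambda$. Let

$$\Gamma^g=\sup_{\theta>0}\Big\{\sum_jv_j^g(t_j-\theta s_j)^+-\theta-\frac{\mu^g}{\theta}\Big\},\qquad U=\sum_g\alpha^g\Big(1+\frac{\mu^g}{(\delta^g)^2}+\frac{\Gamma^g}{\delta^g}\Big).\tag{5}$$

**Proposition 3** *For any positive $\mu^g$ and $\delta^g$, the penalties in (4) satisfy $Z^*\le L(\lambda)\le U$. Given these numbers, $U$ can be computed with $O(n\log n+n|G|)$ arithmetic operations, comparisons and square roots.*

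*Proof.* Fix a type and drop its superscript. For $x\in[0,1]^n$, put $\theta=\delta/D(x)$. Then

$$\begin{aligned}R(x)-\lambda\cdot x&=1-\frac{M(x)}{D(x)}-\frac{\mu}{\delta^2}(D(x)-1)+\frac1\delta\sum_jv_jt_jx_j\\&=1+\frac{\mu}{\delta^2}+\frac1\delta\Big\{\sum_jv_j(t_j-\theta s_j)x_j-\theta-\frac\mu\theta\Big\}.\end{aligned}$$

The expression in braces is at most $\Gamma$, which proves $L(\lambda)\le U$.

Sort the products by increasing $s_j/t_j$. This order is the same for all types. For each $\theta$, the products with $t_j>\theta s_j$ form a prefix of the order. Hence $\Gamma$ is the maximum, over the indicator vectors $x$ of the $n+1$ prefixes, of

$$\sup_{\theta>0}\Big\{\sum_jv_jt_jx_j-\theta M(x)-\frac\mu\theta\Big\}=\sum_jv_jt_jx_j-2\sqrt{\mu M(x)}.$$

Running sums give these values in $O(n)$ operations for each type. $\square$

For comparison, evaluating the objective of (1) at one $\lambda$ involves $K|G|$ continuous knapsack problems.

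## 4 Choosing Penalty Parameters from a Fluid Problem

In this section and the next, Assumption A holds. The shortfall $s_j$ then has a nonincreasing density. Its distribution function $F_j$ is continuous and is strictly increasing until it reaches one. Let $q_j$ be the corresponding continuous quantile function on $[0,1]$, and let $h_j(y)=\int_0^yq_j(z)\,dz$. If $y=F_j(t)$, then $h_j(y)=\mathbb E[s_j\mathbf 1\{s_j\le t\}]$.

By Khinchine's classical representation, a nonincreasing density on $[0,1]$ is a mixture of uniform densities on intervals $[0,b]$. We may therefore take independent pairs $(b_j,s_j)$ such that $b_j\in(0,1]$ and, given $b_j$, the shortfall $s_j$ is uniform on $[0,b_j]$. The next lemma collects the consequences that we need, with the product index omitted.

**Lemma 4** *Let $t\in(0,1]$, $y=F(t)$, $a=\min\{t,b\}$ and $\xi(\theta)=t-a+(a-\theta s)^+$. For every $\theta>0$, we have $(t-\theta s)^+\le\xi(\theta)$ and*

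$$\mathbb E[\xi(\theta)]\le ty-2h(y)+\frac{h(y)}\theta.\tag{6}$$

*Moreover, $t\le y$, $h(y)\le y/2$ and $\mathbb E[a^2]\le2h(y)$.*

*Proof.* The first claim holds because $t\ge a$. Conditioning on $b$ gives

$$y=\mathbb E\Big[\frac ab\Big],\qquad h(y)=\mathbb E\Big[\frac{a^2}{2b}\Big],\qquad\mathbb E[(a-\theta s)^+]\le\mathbb E\Big[\frac{a^2}{2b\theta}\Big]=\frac{h(y)}\theta.$$

Since $a=t$ or $a=b$, we have $t-a=(t-a)a/b$. So $\mathbb E[t-a]=ty-2h(y)$, and (6) follows. The last three claims follow from $t\le a/b$, $a\le1$ and $b\le1$, respectively. $\square$

In the fluid problem, $y_j$ is the probability of offering product $j$, and the product is offered when its shortfall is smallest. Replacing the numerator and denominator of $R^g$ by their means gives

$$\Phi^g(y)=\frac{\sum_jv_j^g(y_j-h_j(y_j))}{1+\sum_jv_j^gy_j}=1-\frac{1+\sum_jv_j^gh_j(y_j)}{1+\sum_jv_j^gy_j},\qquad\Phi(y)=\sum_g\alpha^g\Phi^g(y).$$

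**Proposition 5** *The function $\Phi$ is concave on $[0,1]^n$. Let $y$ be a maximizer, set*

$$\mu^g=1+\sum_jv_j^gh_j(y_j),\qquad\delta^g=1+\sum_jv_j^gy_j,\tag{7}$$

*and define $t$ by (4). Then $t_j\in(0,1]$ and $y_j=F_j(t_j)$ for all $j$.*

*Proof.* Fix a product and omit its index. Take $z\in[0,1]$, $z_0\in(0,1]$ and $t=q(z_0)$. By Lemma 4,

$$tz-\theta h(z)=\int_0^z(t-\theta q(u))\,du\le\mathbb E[(t-\theta s)^+]\le tz_0-2h(z_0)+\frac{h(z_0)}\theta.$$

Rearranging and taking the infimum over $\theta$ gives $2h(z_0)+q(z_0)(z-z_0)\le2\sqrt{h(z)h(z_0)}$. Thus $\sqrt h$ lies above each of its tangents, so it is convex.

It follows that $(1+\sum_jv_j^gh_j(y_j))^{1/2}$ is convex in $y$, being the Euclidean norm of a vector with nonnegative convex entries. The function $(p,d)\mapsto p^2/d$ is convex for $d>0$ and nondecreasing in $p\ge0$. Hence $1-\Phi^g$ is convex, and $\Phi$ is concave.

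Since $0<\mu^g\le\delta^g$, we have $t_j\in(0,1]$. Differentiation and (4) give

$$\frac{\partial\Phi}{\partial y_j}(y)=(t_j-q_j(y_j))\sum_g\frac{\alpha^gv_j^g}{\delta^g}.$$

As $q_j(0)=0$, optimality excludes $y_j=0$. If $y_j<1$, then $t_j=q_j(y_j)$. If $y_j=1$, then $t_j\ge q_j(1)$. In both cases $y_j=F_j(t_j)$. $\square$

We fix a maximizer $y$ and the associated $\mu$, $\delta$ and $t$. We let $\lambda^*$ and $U$ be the resulting penalties and bound in (4) and (5). The penalties depend on the densities but not on the realized revenues.

## 5 Tightness of the Upper Bound

We show that $\mathbb E[U]$ is not much larger than $\Phi(y)$, and that a threshold assortment earns almost $\Phi(y)$. Let $a_j$ and $\xi_j$ be as in Lemma 4 with $t=t_j$, and write $h_j$ for $h_j(y_j)$. Define

$$W^g=\sup_{\theta>0}\Big\{\sum_jv_j^g\big(\xi_j(\theta)-\mathbb E[\xi_j(\theta)]\big)-\frac{(\theta-1)^2}\theta\Big\},\qquad Q^g=\sum_j(v_j^g)^2\,\mathbb E[a_j^2].$$

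The variable $W^g$ will bound what type $g$ can gain from the randomness in the revenues.

**Lemma 6** *For each type, $\mathbb E[W^g]\le\min\{2\sqrt{Q^g},\,4Q^g\}$.*

*Proof.* Drop the superscript, and put $\varphi(\theta)=|\theta-1|/\sqrt\theta$ and $w_j=s_j/a_j$. We use two choices of functions,

$$f_j(\theta)=a_j(1-\theta w_j)^+\qquad\text{and}\qquad f_j(\theta)=a_j\big[(1-\theta w_j)^+-(1-w_j)^+\big].$$

For either choice, $\xi_j-f_j$ does not depend on $\theta$. So replacing $\xi_j$ by $f_j$ does not change $\mathbb E[W]$.

Let $f_j'$ be independent copies of the $f_j$, and let $\epsilon_j$ be independent uniform signs. Jensen's inequality and symmetry give

$$\mathbb E[W]\le\mathbb E\sup_\theta\Big\{\sum_j\epsilon_jv_j(f_j(\theta)-f_j'(\theta))-\varphi(\theta)^2\Big\}\le\mathbb E\sup_\theta\Big\{2\sum_j\epsilon_jv_jf_j(\theta)-\varphi(\theta)^2\Big\}.\tag{8}$$

In the last step, we split the supremum into two identically distributed suprema, each with offset $\varphi^2/2$.

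Condition on all pairs $(b_j,s_j)$ and order the products by increasing $w_j$. Let $S_0=0,S_1,\dots,S_n$ be the partial sums of $\epsilon_jv_ja_j$ in this order. Put $S^+=\max_kS_k$ and $S^-=-\min_kS_k$. Lévy's reflection inequality gives, conditionally, $\mathbb P(S^\pm\ge z)\le2\,\mathbb P(S_n\ge z)=\mathbb P(|S_n|\ge z)$ for $z>0$. Integrating and removing the conditioning, we get $\mathbb E[(S^\pm)^2]\le Q$.

Consider the first choice of $f_j$. The function $w\mapsto(1-\theta w)^+$ is nonincreasing with values in $[0,1]$, so each of its superlevel sets selects a prefix of the order. Integrating over the levels gives $\sum_j\epsilon_jv_jf_j(\theta)\le S^+$. By (8), $\mathbb E[W]\le2\,\mathbb E[S^+]\le2\sqrt Q$.

For the second choice, the function $w\mapsto(1-\theta w)^+-(1-w)^+$ has constant sign on $w\ge0$. Its absolute value rises and then falls, with maximum $|\theta-1|/\max\{\theta,1\}\le\varphi(\theta)$. Each superlevel set of the absolute value therefore selects consecutive products. Integrating over the levels gives $|\sum_j\epsilon_jv_jf_j(\theta)|\le\varphi(\theta)(S^++S^-)$. Since $2\varphi z-\varphi^2\le z^2$, (8) yields $\mathbb E[W]\le\mathbb E[(S^++S^-)^2]\le4Q$. $\square$

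**Lemma 7** *Let $t'\in(0,1]^n$ be nonrandom, $X_j=\mathbf 1\{s_j\le t_j'\}$ and $y_j'=F_j(t_j')$. Then*

$$\mathbb E[R^g(X)]\ge\frac{D^g(y')}{D^g(y')+\bar v^g}\,\Phi^g(y').$$

*Proof.* Since $X$ is binary,

$$R^g(X)=\sum_j\frac{v_j^gr_jX_j}{1+v_j^g+\sum_{i\ne j}v_i^gX_i}.$$

In each term, the numerator is independent of the denominator and has mean $v_j^g(y_j'-h_j(y_j'))$. The denominator has mean at most $D^g(y')+\bar v^g$. Jensen's inequality completes the proof. $\square$

*Proof of Theorem 1.* We first compare $U$ with $\Phi(y)$. For a fixed type, (6) and (7) give

$$\sum_jv_j\mathbb E[\xi_j(\theta)]-\theta-\frac\mu\theta\le\sum_jv_jt_jy_j-2(\mu-1)+\frac{\mu-1}\theta-\theta-\frac\mu\theta=\sum_jv_jt_jy_j-2\mu-\frac{(\theta-1)^2}\theta.$$

As $(t_j-\theta s_j)^+\le\xi_j(\theta)$, it follows that $\Gamma\le\sum_jv_jt_jy_j-2\mu+W$. Also, (4) and (7) give

$$1+\frac\mu{\delta^2}+\frac{\sum_jv_jt_jy_j-2\mu}\delta=\Big(1-\frac\mu\delta\Big)-\Big(\frac\mu{\delta^2}(\delta-1)-\frac1\delta\sum_jv_jt_jy_j\Big)=\Phi^g(y)-\lambda^{*g}\cdot y.$$

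The penalty terms cancel when we average over types. Therefore

$$L(\lambda^*)\le U\le\Phi(y)+\sum_g\alpha^g\frac{W^g}{\delta^g}.\tag{9}$$

Let $\pi^g=1-1/\delta^g$. Lemma 4 gives $\mathbb E[a_j^2]\le2h_j\le y_j$, so

$$Q^g\le2\bar v^g(\mu^g-1)\le\bar v^g(\delta^g-1),\qquad\pi^g\le2\Phi^g(y).\tag{10}$$

*The estimate in terms of $\bar v$.* By Lemma 6 and (10), $\mathbb E[W^g]/\delta^g\le4\bar v^g\pi^g\le8\bar v\,\Phi^g(y)$. Hence $\mathbb E[U]\le(1+8\bar v)\Phi(y)$. Lemma 7 with $t'=t$ gives $\Phi(y)\le(1+\bar v)\mathbb E[Z(X)]$. This yields the first term of $\gamma$.

*The additive estimate.* Since $a_j\le t_j\le y_j$, we have $\sqrt{Q^g}\le\sum_jv_j^gy_j\le\delta^g$. Thus $\mathbb E[W^g]/\delta^g\le\min\{4\bar v^g,2\}$. Lemma 7 with $t'=t$ also gives $\Phi^g(y)-\mathbb E[R^g(X)]\le\min\{\bar v^g,1\}$. Combining these inequalities with (9) proves (3).

*The estimate in terms of $\sigma$.* Suppose that $\sigma<1$. Summing the first equation of (4) over $j$ and using $t_j\le y_j$, we obtain

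$$\sum_g\alpha^g\frac{V^g\mu^g}{(\delta^g)^2}=\sum_g\frac{\alpha^g}{\delta^g}\sum_jv_j^gt_j\le\sum_g\alpha^g\pi^g.\tag{11}$$

Since $\mu^g\le\delta^g$, we have $\mu^g-1\le\mu^g\pi^g$. So (10) gives $Q^g\le2\sigma V^g\mu^g\pi^g$. By Lemma 6, the Cauchy–Schwarz inequality and (11),

$$\sum_g\alpha^g\frac{\mathbb E[W^g]}{\delta^g}\le2\sqrt{2\sigma}\sum_g\alpha^g\sqrt{\frac{V^g\mu^g}{(\delta^g)^2}\,\pi^g}\le2\sqrt{2\sigma}\sum_g\alpha^g\pi^g\le6\sqrt\sigma\,\Phi(y).$$

Hence $\mathbb E[U]\le(1+6\sqrt\sigma)\Phi(y)$.

Now apply Lemma 7 with $t_j'=\max\{t_j,\sqrt\sigma\}$. In passing from $y$ to $y'$, we add only probability mass with revenue at least $1-\sqrt\sigma$. So $\Phi^g(y')$ is a weighted average of $\Phi^g(y)\le1$ and a number that is at least $1-\sqrt\sigma$. This gives $\Phi^g(y')\ge(1-\sqrt\sigma)\Phi^g(y)$. By Lemma 4, $y_j'\ge\sqrt\sigma$, so $\bar v^g\le\sigma V^g\le\sqrt\sigma\,D^g(y')$. We conclude that

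$$\mathbb E[Z(X)]\ge\frac{1-\sqrt\sigma}{1+\sqrt\sigma}\,\Phi(y),$$

which yields the second term of $\gamma$.

For the choice of $X$ that corresponds to the smaller term, we have $\mathbb E[L(\lambda^*)]\le\mathbb E[U]\le\gamma\,\mathbb E[Z(X)]$. Lemma 2 and $Z(X)\le Z^*\le\bar Z_\rho$ now give (2). $\square$

The proof also gives a method. We maximize the concave function $\Phi$, offer the threshold assortment $X$, and report $U$. The certificate $Z(X)\le Z^*\le U$ holds for every revenue vector, and $\mathbb E[U]\le\gamma\,\mathbb E[Z(X)]$ under Assumption A.

When the weights are small, revenue vectors with a large gap are exponentially rare. We use Talagrand's inequality (Ledoux 2001, Corollary 4.10): a convex $\ell$-Lipschitz function of independent variables in $[0,1]$ deviates from its median by at least $z$ with probability at most $4e^{-z^2/(4\ell^2)}$.

**Corollary 8** *Under Assumption A, for each $z>0$, with probability at least $1-8e^{-z^2/(4\bar v)}$,*

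$$\bar Z_\rho\le(1+\rho)\big(Z^*+20\bar v+4\sqrt{\bar v}+2z\big).$$

*Proof.* Both $L(\lambda^*)$ and $Z^*$ are maxima of affine functions of $r$. The gradients are vectors of purchase probabilities, with entries at most $\bar v$ and sum at most one. So both functions are convex and $\sqrt{\bar v}$-Lipschitz. Let $m_1$ and $m_2$ be their medians.

With probability at least $1/2-4e^{-4}>1/4$, we have $L(\lambda^*)-Z^*\ge m_1-m_2-4\sqrt{\bar v}$. The difference on the left is nonnegative and has mean at most $5\bar v$ by (3). Hence $m_1-m_2\le20\bar v+4\sqrt{\bar v}$. Applying Talagrand's inequality to each function, followed by Lemma 2, proves the claim. $\square$

## 6 Connection to Computational Experiments

In the test problems of Feldman and Topaloglu, the revenues are uniform and independent of the other data. The weights are $v_j^g=V^g\kappa_jY_j^g/\sum_i\kappa_iY_i^g$, with $\kappa_j\in[1,\bar K]$ and $Y_j^g\in[0.1,0.9]$. The total weight is $V^g=1/P_0^g-1$, where $P_0^g$ is uniform on $[0,\bar P_0]$ and independent of the arrival probabilities, and $\bar P_0<1$.

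It follows that $\bar v^g\le9\bar K/(nP_0^g)$. Put $z=9\bar K/(n\bar P_0)$ and suppose that $z\le1$. Applying (3) conditionally on the weights and arrival probabilities, and then averaging over them, gives

$$\frac{\mathbb E[\bar Z_\rho]}{1+\rho}-\mathbb E[Z^*]\le5\int_0^1\min\{z/u,1\}\,du=5z\Big(1+\ln\frac1z\Big).$$

Offering all products shows that $\mathbb E[Z^*]\ge(1-\bar P_0)/2$. For fixed $\rho$, $\bar K$ and $\bar P_0$, the relative gap is therefore at most $\rho+O(\log n/n)$, uniformly in the number of types. This agrees with the observed closeness of the gaps to $\rho$, although our constants are too large to reproduce the reported figures at $n=100$.

The penalties are essential here. Consider uniform revenues and two equally likely types with $v_j^1=4/n$ and $v_j^2=12/n$. For each assortment size, the products with the largest revenues are best for both types. By the Glivenko–Cantelli theorem, the revenue from type $g$ when we offer the top fraction $u$ converges uniformly to $V^g(u-u^2/2)/(1+V^gu)$. The unique maximizers are $1/2$ and $1/3$. Since they differ, the bound with zero penalties has a positive limiting gap, even though $\bar v\to0$.

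The purchase probabilities at these maximizers are $2/3$ and $4/5$. Feldman and Topaloglu show that the linear relaxation of Bront et al. (2009) equals the zero-penalty bound when these probabilities are at least $1/2$. So that relaxation has the same limiting gap.

## 7 Revenue Distributions with Decreasing Densities

Consider the revenue densities $\beta(1-r)^{\beta-1}$ on $[0,1]$. Assumption A holds for $0<\beta\le1$, and $\beta=1$ is the uniform case. Beyond this point, the conclusion of Theorem 1 fails for every efficiently computable bound, subject to a standard complexity assumption. In the statement, a bounding algorithm receives the revenues rounded up to $n$ binary digits.

**Theorem 9** *Fix a rational $\beta>1$, and let the revenues be independent with density $\beta(1-r)^{\beta-1}$. There is an $\varepsilon>0$, depending only on $\beta$, such that the following holds for every $\zeta>0$. On instances with $\bar v\le\zeta$ and $\sigma\le\zeta$, approximating $\mathbb E[Z^*]$ within a factor of $1+\varepsilon$ is NP-hard. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time upper bound $B$ on $Z^*$ satisfies $\mathbb E[B]\le(1+\varepsilon)\mathbb E[Z^*]$ on all of these instances.*

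The proof is in the appendix. When $\beta>1$, the fluid problem need not be concave. Two types can then make two different offered fractions of a product class almost equally attractive, and these two states encode the sides of a cut.

## 8 Conclusions

We compared the bound of Feldman and Topaloglu with the optimal expected revenue. When the revenues are independent with nondecreasing densities on a common interval, the duality gap and the integrality error vanish as products become small, leaving only the factor $1+\rho$ from the grid. A concave fluid problem supplies the penalties, a nearly optimal assortment and a certificate that needs no grid.

Our results concern random revenues and do not allow the weights to depend on the realized revenues. We have not shown that the rates $\bar v$ and $\sqrt\sigma$ are best possible, and we have located the boundary of tractability only within one family of densities. Sharper rates, a classification of all densities and an analysis of the greedy heuristic remain open.

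## A Appendix: Hardness for Decreasing Densities

We use the following result of Berman and Karpinski (1999). There is a $\tau_0>0$ such that it is NP-hard to estimate the size $\mathrm{MC}$ of a maximum cut in a 3-regular graph with $m$ edges to within $\tau_0m$.

*Proof of Theorem 9.* Take such a graph, with edge set $E$ and $k=2m/3$ vertices. All constants chosen below are independent of the graph.

*Step 1: a continuous encoding of cuts.* Put $\kappa=1/\beta$, $f(u)=u/(1+u)$ and $u_*=\beta-1$. The function $u^{1-\kappa}/(1+u)$ has its unique maximum on $[0,\infty)$ at $u_*$. Call the maximum value $A$. Then $w(u)=f(u)-Au^\kappa$ is nonpositive, vanishes exactly at $0$ and $u_*$, and tends to $-\infty$ as $u\to\infty$. Define

$$J(u,u')=f(u+u')-\frac{f(2u_*)}{2u_*^\kappa}\big(u^\kappa+(u')^\kappa\big).$$

We have $J\le1$ and $J(0,0)=J(u_*,u_*)=0$. By strict concavity of $f$, the value $J_0=J(0,u_*)=f(u_*)-f(2u_*)/2$ is positive. Set $\tau=\tau_0J_0/4$.

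Choose disjoint open neighborhoods of $0$ and $u_*$ in $[0,\infty)$. Take them so small that moving both arguments of $J$ from these neighborhoods to the corresponding points of $\{0,u_*\}$ changes $J$ by at most $\tau$. Outside the neighborhoods, $w\le-3\eta$ for some $\eta>0$. For $u\in[0,\infty)^k$, let

$$\Psi(u)=\sum_{\{i,l\}\in E}\Big(\frac{w(u_i)+w(u_l)}3+\eta J(u_i,u_l)\Big)=\sum_i\big(f(u_i)-A'u_i^\kappa\big)+\eta\sum_{\{i,l\}\in E}f(u_i+u_l),$$

where $A'=A+3\eta f(2u_*)/(2u_*^\kappa)$.

Round each $u_i$ to $\hat u_i=u_*$ if it lies in the neighborhood of $u_*$, and to $\hat u_i=0$ otherwise. An edge with both values in the neighborhoods contributes at most $\eta(J(\hat u_i,\hat u_l)+\tau)$ to the first sum. Any other edge contributes at most $-\eta+\eta=0$. On $\{0,u_*\}^k$, the function $\Psi$ equals $\eta J_0$ times the size of the corresponding cut. Therefore

$$\eta J_0\,\mathrm{MC}\le\sup\Psi\le\eta J_0\,\mathrm{MC}+\eta\tau m.\tag{12}$$

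*Step 2: the instance.* Let $0<c'\le c\le1/u_*$ be rational constants and let $T$ be an integer, all chosen below. Put $\omega=(1+\kappa)A'c^{-\kappa}$. Each vertex $i$ has a class $N_i$ of $T$ products. We create the following types, with all unspecified weights equal to zero.

- For each vertex $i$, one type has mass $\omega$ and weight $1/(c'T)$ on each product in $N_i$.
- For each vertex $i$, one type has mass $1$ and weight $1/(cT)$ on each product in $N_i$.
- For each edge $\{i,l\}$, one type has mass $\eta$ and weight $1/(cT)$ on each product in $N_i\cup N_l$.

The arrival probabilities are the masses divided by their total $Ck$, where $C=\omega+1+3\eta/2$.

If we offer $y_iT$ products from $N_i$, it is best for every type to take those with the smallest shortfalls. Let $H_i(y_i)$ be the sum of these shortfalls divided by $T$. Then $Ck$ times the revenue is

$$\sum_i\Big(\omega\,\frac{y_i-H_i(y_i)}{c'+y_i}+\frac{y_i-H_i(y_i)}{c+y_i}\Big)+\eta\sum_{\{i,l\}\in E}\frac{y_i+y_l-H_i(y_i)-H_l(y_l)}{c+y_i+y_l}.\tag{13}$$

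The shortfalls have quantile function $z^\kappa$. For $y\in[0,1]^k$, let $\Theta(y)$ be (13) with each $H_i$ replaced by $h(z)=z^{1+\kappa}/(1+\kappa)$.

*Step 3: the fluid value.* We have $(z-h(z))/(c'+z)\le1-z^\kappa/(1+\kappa)$. Using this in the terms with coefficient $\omega$ and dropping $h$ from the other terms gives $\Theta(y)\le k\omega+\Psi(y/c)$.

Conversely, let $u\in\{0,u_*\}^k$ describe a maximum cut. Set $y_i=cu_*$ if $u_i=u_*$, and $y_i=\sqrt{c'}$ otherwise. As $c'\to0$, the term with coefficient $\omega$ for vertex $i$ tends to $\omega-A'u_i^\kappa$. The other fractions tend to values within $(cu_*)^\kappa$ of $f(u_i)$ and $f(u_i+u_l)$, respectively. Choosing first $c$ and then $c'$ small enough, and using (12), we obtain

$$|\max\Theta-k\omega-\eta J_0\,\mathrm{MC}|\le\eta\tau m.$$

*Step 4: finite classes.* By the Glivenko–Cantelli theorem, $\mathbb E[\max_z|H_i(z)-h(z)|]\to0$ as $T\to\infty$, where $z$ ranges over $\{0,1/T,\dots,1\}$. Each fraction in (13) is Lipschitz in the values of $y$ and $H$, with a constant depending only on $c'$. So for all $T$ above a constant, $|Ck\,\mathbb E[Z^*]-\max\Theta|\le\eta\tau m$. Replacing the masses by sufficiently close rational constants adds an error of at most $\eta\tau m$. In total,

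$$|Ck\,\mathbb E[Z^*]-k\omega-\eta J_0\,\mathrm{MC}|\le3\eta\tau m.$$

We have $\bar v=1/(c'T)$ and $\sigma=1/T$. A large constant $T$ makes both at most $\zeta$ without affecting the other constants.

Set $\varepsilon=3\eta\tau/(4C)$, so that $2\varepsilon Ck=\eta\tau m$. An estimate of $\mathbb E[Z^*]$ with additive error $2\varepsilon$ then determines $\mathrm{MC}$ to within $4\tau m/J_0=\tau_0m$. Since $\mathbb E[Z^*]\le1$, the first claim follows.

If $B$ is a bound as in the second claim, then $\mathbb E[\min\{B,1\}]$ is within $\varepsilon$ of $\mathbb E[Z^*]$. The rounded revenues can be sampled in polynomial time, up to exponentially small error in total variation. Averaging $\min\{B,1\}$ over $O(1/\varepsilon^2)$ samples therefore estimates $\mathbb E[Z^*]$ to within $2\varepsilon$ with probability at least $2/3$. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$
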